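\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Fair redistricting with compact districts is easy to approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kueng, Mixon and Villar showed that it is $\mathsf{NP}$-hard to divide voters in the plane into $k$ districts with disjoint convex hulls, nearly equal populations and bounded diameters so that a party wins a prescribed number of seats.
For voters in general position, we give a polynomial-time approximation scheme that relaxes neither convexity nor the population bounds.
Suppose some legal map tiles a square state with convex districts whose inradii are comparable to the diameter bound, and gives the party $m$ seats.
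Then we find a map that gives it at least $m-\epsilon k$ seats.
At most $\epsilon k$ districts exceed the diameter bound, each by at most a constant factor, and some excess is unavoidable unless $\mathsf{P}=\mathsf{NP}$.
If the diameter bound is dropped and the voters are sampled from an arbitrary density, with many districts and many voters per district, then with high probability we come within $\epsilon k$ seats of every convex map whose districts have bounded aspect ratio.
The proof rests on a patching lemma for convex equipartitions.
\end{abstract}

\section{Introduction}

A map of voting districts is often challenged by exhibiting a better one.
The challenger must produce a map that obeys the same rules as the enacted plan and gives some group of voters more representation.
A defender of the plan would like to show that no such map exists.
Both sides therefore need to know how many seats the rules allow the group to win.

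Kueng, Mixon and Villar~\cite{KMV} formalized this question with three rules: districts have nearly equal populations, disjoint convex hulls and bounded diameters.
They proved that the question is $\mathsf{NP}$-hard.
Their hard instances consist of thin chains of towns in an otherwise empty plane, and they present the result as a guide to which guarantees one can hope to prove for redistricting algorithms.
This leaves the positive side open:
When voters fill out a state, can an efficient algorithm come close to the best map?

Existing guarantees do not answer this.
Generalizations of the ham sandwich theorem~\cite{BKS,BRSZ} produce convex districts that all mirror the statewide vote.
This serves the majority party~\cite{Soberon}, but it says nothing about what a minority can win.
Dynamic programming optimizes over maps made of recursively cut rectangles~\cite{Boardman}, which form a small subclass of the convex maps.
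On unweighted planar graphs, there is a constant-factor approximation, for large enough optimum, when districts need only be connected~\cite{Dippel}.
Closest to our work, Chen et al.~\cite{Chen} give an approximation scheme for \emph{packing} districts of bounded radius in a planar graph, with a slightly relaxed constraint on their composition.
A packing may leave voters out, whereas a map may not.

This difference is the heart of the matter.
The classical way to approximate a planar problem is to cut the plane into boxes and solve each box separately~\cite{Karp,HM,Arora}.
Here the cuts destroy some districts, and their voters are stranded in pockets between the surviving ones.
Disjoint convex sets cannot always be enlarged to fill the gaps between them~\cite{ERS}, so a stranded voter may be unable to join any neighbor.
Every pocket must instead be covered by new convex districts with the right populations.

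In this work, we prove that this repair can be carried out in a layer of bounded width along the cuts, provided the nearby districts are round, have comparable sizes and leave no large gaps.
No assumption beyond general position is made on how voters are distributed within a district.
We obtain an algorithm that
\begin{itemize}
\item assigns every voter to a district,
\item satisfies the convexity and population rules exactly, even at zero population tolerance, and
\item comes within an $\epsilon$ share of the seats of every compact map.
\end{itemize}
To our knowledge, this is the first approximation scheme for the model of~\cite{KMV}.
Its error is additive, it lets an $\epsilon$ share of the districts exceed the diameter bound, and its running time is a polynomial of large degree.
Still, it shows that for compact maps, the hardness of fair redistricting is confined to an arbitrarily small fraction of the districts.

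\section{Main result}

We identify the $n$ voters with points of the plane in \textbf{general position}, meaning that they are distinct and no three are collinear.
Each voter has a preference in $\{0,1\}$.
A \textbf{map} is a partition of the voters into districts $D_1,\ldots,D_k$, and a district is \textbf{won} if more than half of its voters have preference $1$.
Given $\gamma\in[0,1)$, $d>0$ and $m$, the conditions of~\cite{KMV} are as follows:
\begin{itemize}
\item[(F1)] every district has between $(1-\gamma)\frac nk$ and $(1+\gamma)\frac nk$ voters,
\item[(F2)] the convex hulls of the districts are pairwise disjoint,
\item[(F3)] every district has diameter at most $d$, and
\item[(F4)] at least $m$ districts are won.
\end{itemize}
A map is \textbf{admissible} if it satisfies (F1) and (F2), \textbf{legal} if it satisfies (F1)--(F3), and $m$-\textbf{fair} if it satisfies (F4).
By \textbf{regions} for a map, we mean compact convex sets $K_l\supseteq D_l$ with pairwise disjoint interiors.

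\begin{definition}
Let $\rho\in(0,\frac12]$ and $L>0$.
\begin{itemize}
\item[(a)]
A legal map is $\rho$-\textbf{compact} if there is an axis-parallel square $\Omega$ (the state) such that every point of $\Omega$ is within $2d$ of a voter, and the map has regions in $\Omega$ that each have diameter at most $d$ and contain a disk of radius $\rho d$.
\item[(b)]
Given an admissible map with regions, a district is $(\rho,L)$-\textbf{regular} if it has a voter $v$ for which the following holds for some $\delta>0$.
Every point within $L\delta$ of $v$ is within $2\delta$ of a voter, and every district with a voter within $L\delta$ of $v$ has a region of diameter at most $\delta$ that contains a disk of radius $\rho\delta$.
\end{itemize}
\end{definition}

The condition on the points of $\Omega$ in (a) is automatic when the regions tile the state.
If this condition holds and no $d\times3\rho d$ rectangle contains $(1-\gamma)\frac nk$ voters, then \emph{every} legal map is $\rho$-compact.
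Indeed, we may take the hulls as regions, since a planar convex set of width $w$ contains a disk of radius $w/3$.
Part (b) is a local version of (a), in which the scale may vary from place to place.
We now state our main result.

\begin{theorem}
\label{thm.main}
For every $\rho$ there is a constant $C$ such that, for every $\epsilon\in(0,1)$, some polynomial-time algorithm does the following.
Given voters in general position, their preferences and $(k,\gamma,d,m)$, it either correctly reports that no $\rho$-compact legal map is $m$-fair, or it returns a map that
\begin{itemize}
\item[(a)] satisfies \textup{(F1)} and \textup{(F2)},
\item[(b)] is $(m-\epsilon k)$-fair, and
\item[(c)] has at most $\epsilon k$ districts of diameter greater than $d$, and none of diameter greater than $Cd$.
\end{itemize}
\end{theorem}

If we drop the diameter bound, then the state may have any shape, and its population density may vary by any factor.

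\begin{theorem}
\label{thm.general}
Fix $\rho$ and $\epsilon$.
\begin{itemize}
\item[(a)]
There are a constant $L$ and a polynomial-time algorithm with the following property.
If the voters are in general position and have an admissible $m$-fair map in which at most $r$ districts fail to be $(\rho,L)$-regular, then the algorithm returns an admissible $(m-r-\epsilon k)$-fair map.
\item[(b)]
Fix $\gamma$ as well.
There is a polynomial-time algorithm with the following property.
Draw the voters independently from any fixed probability density on the plane, and let $k\to\infty$ and $n/k\to\infty$.
With probability tending to $1$, the following holds for all preferences and all $m$.
If some admissible $m$-fair map has regions that each contain a disk of radius $\rho$ times their diameter, then the algorithm returns an admissible $(m-\epsilon k)$-fair map.
\end{itemize}
\end{theorem}

In words, (b) competes with all convex maps whose districts have Reock scores bounded below.
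The algorithms in Theorem~\ref{thm.general} access the voters only through coordinate comparisons and orientation tests, so real coordinates cause no difficulty.
Before turning to the proofs, we check that the exceptions in Theorem~\ref{thm.main}(c) cannot be removed.

\begin{proposition}
Let $\gamma<\frac13$.
For voters in general position, it is $\mathsf{NP}$-hard to distinguish instances with a $\frac1{10}$-compact legal map from instances in which every admissible map has a district of diameter greater than $1.3d$.
\end{proposition}

\begin{proof}
Moore and Robson~\cite{MR} proved that it is $\mathsf{NP}$-complete to decide whether a finite set $A\subseteq\mathbb{Z}^2$ can be partitioned into right trominoes, that is, triples of corners of a unit lattice square.
We may assume that $3$ divides $|A|$ and that $A$ is interior to a lattice square $\Omega$ of polynomial size.
Put one voter at each point of $A$.
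Choose a maximal set of interior lattice points of $\Omega$ at distance at least $2$ from $A$ and from each other, and put three voters at each.
Move every voter by at most $\frac1{100}$ to reach general position, and take $d=\frac32$ and $k=\frac n3$.

By (F1), every district has three voters.
If its diameter is at most $1.3d$, then it is an added triple or a tromino.
Conversely, a partition of $A$ into trominoes gives a legal map.
As regions, we take the hulls of the trominoes and disks of radius $\frac14$ about the added triples.
Every point of $\Omega$ is within $2\sqrt2+\frac1{100}<2d$ of a voter, so this map is $\frac1{10}$-compact.
\end{proof}

We first describe the algorithm, next reduce its analysis to a patching lemma, and finally prove that lemma.

Let $\prec_1$ and $\prec_2$ be the lexicographic orders on the voters by $(x,y)$ and by $(y,x)$.
A \textbf{box} is the intersection of an interval of $\prec_1$ with an interval of $\prec_2$.
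Consider a partition of a box into districts of the sizes allowed by (F1).
We recursively call it $M$-\textbf{local} if it consists of at most $M$ districts with disjoint hulls, or if it is the union of $M$-local partitions of the two boxes obtained by splitting the box in one of the two orders.
Those two boxes have disjoint hulls, so every $M$-local map is admissible.

\begin{lemma}
\label{lem.dp}
Fix $M$ and $q$, and let $g$ be a polynomial-time computable function from sets of voters to $\{-n,\ldots,n\}^q$.
In polynomial time, one can list all values of $\sum_l g(D_l)$ attained by $M$-local maps, together with a map that attains each.
\end{lemma}

\begin{proof}
There are $O(n^4)$ boxes.
A partition of a box into at most $M$ sets with disjoint hulls is determined by a separating line for each pair of sets, and lines split the voters in only $O(n^2)$ ways.
Hence we can enumerate and test $n^{O(M^2)}$ candidates.
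Now process the boxes in order of size.
For each box, record the attainable pairs (number of districts, sum of $g$) by trying these candidates and all $O(n)$ splits.
\end{proof}

The substance of our theorems is that this small class of maps approximates all compact maps.

\begin{lemma}
\label{lem.structure}
For every $\rho$ there is a constant $C$ such that the following hold for all $L\geq C$.
\begin{itemize}
\item[(a)]
Every $\rho$-compact legal map shares all but $Ck/L$ of its districts with a $CL^2$-local map whose districts have diameter at most $Cd$.
\item[(b)]
Every admissible map shares all but $Ck/L$ of its $(\rho,L)$-regular districts with a $CL^2$-local map.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm.main} and~\ref{thm.general}]
Take $L=C/\epsilon$ and $M=CL^2$.
For Theorem~\ref{thm.main}, apply Lemma~\ref{lem.dp} with $g(D)$ recording whether $D$ is won, whether its diameter exceeds $d$, and whether it exceeds $Cd$.
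Return a listed map that satisfies (b) and (c), if there is one.
Otherwise, Lemma~\ref{lem.structure}(a) justifies the negative report.
For Theorem~\ref{thm.general}(a), return an $M$-local map with the most won districts, and use Lemma~\ref{lem.structure}(b).

For Theorem~\ref{thm.general}(b), put $s=n/k$, $\tau=\sqrt{1-\gamma}/3$ and $\rho'=\rho^2\tau/3$.
Take $L$ and the algorithm from part (a) with parameters $\rho'$ and $\epsilon/2$.
Let $f$ be the density.
For a voter $v$, put $h=(kf(v))^{-1/2}$ and $\delta=3h/\rho$, and consider the grid of half-open squares of side $\tau h$ with a corner at $v$.
Call $v$ \emph{typical} if each square that comes within $(L+1)\delta$ of $v$ holds between $\tau^2s/2$ and $2\tau^2s$ voters.
The number of these squares is bounded.
For almost every position of $v$, the Lebesgue differentiation theorem shows that each holds $(1+o(1))\tau^2s$ voters in expectation.
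By Chebyshev's inequality and dominated convergence, $v$ is typical with probability tending to $1$.
By Markov's inequality, with probability tending to $1$ there are at most $(1-\gamma)\epsilon n/2$ atypical voters.
In that event, all but $\epsilon k/2$ districts of any admissible map contain a typical voter.

It remains to see that, in a map as in the statement, a district with a typical voter $v$ is $(\rho',L)$-regular.
Every point within $L\delta$ of $v$ shares a grid square with a voter, and so is within $2\delta$ of one.
Let $K$ be the region of a district with a voter $u$ within $L\delta$ of $v$.
If $K$ has diameter greater than $\delta$, shrink it about $u$ to diameter $\delta$.
The result contains a disk of radius $3h$, whose interior contains grid squares of total area at least $9h^2$.
The district then has more than $4s$ voters, contradicting (F1).
If $K$ has diameter at most $\tau h$, then the district lies in four grid squares and has at most $8\tau^2s<(1-\gamma)s$ voters, again contradicting (F1).
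Thus $K$ has diameter at most $\delta$ and contains a disk of radius $\rho\tau h=\rho'\delta$.
\end{proof}

Lemma~\ref{lem.structure} makes no reference to preferences.
The same algorithm therefore approximates any fixed number of bounded district statistics at once, such as the contributions to the efficiency gap and to the number of majority-minority districts.

To prove Lemma~\ref{lem.structure}, we use the following result, which is the main geometric contribution of this paper.

\begin{lemma}[Patching]
\label{lem.patch}
For every $\rho$ and $N$ there is a constant $C_0$ with the following property.
Let $\mathcal P$ be a finite family of pairwise disjoint convex polygons, each of which has at most $N$ sides, has diameter at most $1$, and contains a disk of radius $\rho$.
Let $Q$ be a rectangle with both sides at least $C_0$, every point of which is within $1$ of a member of $\mathcal P$.
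Let $\mu$ be a finite measure that vanishes on lines and satisfies
\[
\mu(P)=1\ \text{ for every }P\in\mathcal P,\qquad
\mu\Big(Q\setminus\bigcup\mathcal P\Big)=0,\qquad
\mu(Q)\in\mathbb{Z}.
\]
Then $Q$ contains $\mu(Q)$ convex polygons (``cells'') with disjoint interiors, each of measure $1$ and diameter at most $C_0$, which include every $P\in\mathcal P$ that has a point in $Q$ at distance at least $C_0$ from $\partial Q$.
\end{lemma}

Under these hypotheses, every square of side $4$ in $Q$ contains a member of $\mathcal P$, and so has measure at least $1$.
Also, every unit disk meets only $O(1)$ members of $\mathcal P$.
We use both facts freely.

\begin{proof}[Proof of Lemma~\ref{lem.structure}]
Implicit constants depend only on $\rho$.
In case (a), we consider one family, consisting of all districts, at scale $\delta=d$.
In case (b), translate the voters into the positive quadrant.
For each regular district, with its $v$ and $\delta$, take the half-open dyadic square that contains $v$ and has side in $(L\delta/4,L\delta/2]$.
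Let $Q_1,\ldots,Q_t$ be the maximal squares among these, with scales $\delta_1,\ldots,\delta_t$.
They are disjoint.
For each $j$, we consider the family of districts with a voter within $2\delta_j$ of $Q_j$, at scale $\delta_j$.
In every family, the regions have diameter at most the scale $\delta$ and contain disks of radius $\rho\delta$.

\emph{Polygons.}
For a district $D$ of a family, let $K'$ be the hull of $D$ and the concentric disk of radius $\rho\delta/2$.
Every point of $K'$ lies in the hull of $D$ or in the interior of its region, so the sets $K'$ of a family are pairwise disjoint.
Enclose each $K'$ in the interior of a square of side $1.1\delta$.
Whenever two of these squares meet, intersect them with disjoint closed half-planes whose interiors contain the respective sets $K'$.
Each square meets $O(1)$ others, so we obtain disjoint polygons with $O(1)$ sides.
With $3\delta$ as the unit of length, they are as in Lemma~\ref{lem.patch}, with $\rho/6$ in place of $\rho$.

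\emph{Measure.}
Replace each voter $(x,y)$ by the disk of radius $\eta^2$ about $(x+\eta y,y+\eta x)$.
For small $\eta$, each disk is interior to all polygons built for its district, and lies within $\delta/2$ of its voter for every scale $\delta$ in use.
Moreover, any choice of one point per disk has the same orientations of triples as the voters, and has its coordinates ordered by $\prec_1$ and $\prec_2$.
For each voter of each district $D$, spread mass $1/|D|$ uniformly over the disk.
This defines a measure $\mu$ of total mass $k$.
When applying Lemma~\ref{lem.patch} to a family, we use the part of $\mu$ that comes from that family, which agrees with $\mu$ on the rectangle in question.

\emph{Cuts in case (a).}
Enlarge $\Omega$ by $d/2$ on each side, and take $3d$ as the unit.
If $\Omega$ has side at most $2L$, then $k=O(L^2)$ and the given map is already $O(L^2)$-local.
Otherwise, cut $\Omega$ into vertical strips of width between $L$ and $2L$, and move each cut by at most $4$ so that all strips have integer measure.
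Cut each strip horizontally in the same way, and apply Lemma~\ref{lem.patch} to each rectangle.
Each rectangle has measure $\Theta(L^2)$ and meets $O(L)$ polygons that do not become cells.
Thus all but $O(k/L)$ polygons become cells.

\emph{Cuts in case (b).}
Start with a rectangle that contains all disks and all $Q_j$, and assign all $Q_j$ to it.
Suppose that a rectangle of integer measure has at least two squares assigned to it.
A midline of the smallest dyadic square that contains them separates them into two nonempty groups.
Slide this line until it splits the rectangle into two parts of integer measure (possibly empty), sweeping measure less than $1$ within the rectangle.
Cut there, and assign each group to its side.
Once a rectangle has only one square $Q_j$, cut it along the four side lines of $Q_j$ in turn, sliding each inward in the same way.
This leaves a rectangle $Q_j'\subseteq Q_j$ of integer measure.
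There are fewer than $5t$ slides, so $\sum_j\mu(Q_j\setminus Q_j')\leq5t$.

Apply Lemma~\ref{lem.patch} to each $Q_j'$ whose sides are at least $3C_0\delta_j$, and slice all other rectangles vertically into cells of measure $1$.
Every regular district has a voter in some $Q_j$.
Only $O(L)$ polygons of the $j$th family come within $3C_0\delta_j$ of $\partial Q_j\cup\partial Q_j'$.
Any other polygon of this family that meets $Q_j$ either becomes a cell or lies in $Q_j\setminus Q_j'$.
Since $\mu(Q_j)=\Theta(L^2)$, we have $t=O(k/L^2)$.
Thus all but $O(tL)=O(k/L)$ regular districts have a polygon that becomes a cell.

\emph{Rounding.}
In both cases we now have $k$ cells, and we return to voters by the method of~\cite{BRSZ}.
Let $x_{il}$ be the fraction of the $i$th disk that lies in the $l$th cell, so that $\sum_lx_{il}=1$.
Since each cell has measure $1$, the sum $\sum_ix_{il}$ lies between the smallest and largest district sizes of the given map.
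By integrality of network flows, there is a zero-one matrix with the same two properties whose support lies in that of $(x_{il})$.
It assigns the voters to cells in accordance with (F1), and it preserves each district whose polygon is a cell.

Move each voter to a point of its disk that is interior to its cell.
The new districts then have disjoint hulls.
This property depends only on orientations of triples, so (F2) holds before the move.
Similarly, each of our cuts becomes a split in $\prec_1$ or $\prec_2$.
Each final rectangle has $O(L^2)$ cells, so the map is $O(L^2)$-local.
In case (a), its districts have diameter at most $(3C_0+1)d$.
\end{proof}

It remains to prove Lemma~\ref{lem.patch}.
We will find a closed curve near $\partial Q$ that avoids the interiors of the polygons, keep the polygons inside it, and draw a straight wall outward from each of its vertices.
Shooting rays is a standard route to convex pieces; see~\cite{Aichholzer} for a version that controls parities, and~\cite{Aurenhammer} for prescribed shares along the sides of a convex polygon.
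Our curve is jagged, and $\mu$ may give no mass to the narrow angle in which a wall is free to turn.
We therefore choose the curve so that the walls can be aimed in bundles at a few reservoirs of mass.
There are three tasks:
\begin{itemize}
\item[(i)] Build an arch around one reservoir, with enough mass set aside for each vertex.
\item[(ii)] Join arches into a closed curve, and make that curve simple.
\item[(iii)] Turn the walls so that every piece has integer measure.
\end{itemize}

Let $H$ be a large parameter, and put $\Delta=H^{2/3}$.
Implicit constants, and constants $c>0$, depend only on $\rho$ and $N$, while $o(\cdot)$ refers to $H\to\infty$.
At the end we fix $H$ and take $C_0$ to be a large multiple of it.
A point is \textbf{free} if it is not interior to a member of $\mathcal P$.
For $z\in\partial Q$, the \textbf{reservoir} $B_z$ is the set of points of $Q$ within $\Delta$ of $z$.
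It contains a square of side $\Delta/2$, and so
\begin{equation}
\label{eq.reservoir}
\mu(B_z)\geq cH^{4/3}.
\end{equation}

Left and right of a ray or directed edge refer to the line that it spans.
Let $S\subseteq B_z$ be compact and convex, let $v\notin B_z$, and let $0<t\leq\mu(S)$.
The rays from $v$ that meet $S$ form an angular interval shorter than $\pi$, which we order counterclockwise.
Write $W(v,S,t)$ for the shortest initial subinterval whose rays cover measure $t$ of $S$.

\begin{definition}
A polygonal path with vertices $u_0,\ldots,u_t$ is \textbf{funded} by $z$ if there are compact convex sets $B_z\supseteq S_0\supseteq\cdots\supseteq S_t$ of measure at least $1$ such that the \textbf{wedges} $W_i=W(u_i,S_i,1)$ satisfy the following for every $i<t$:
\begin{itemize}
\item[(P1)] $S_{i+1}$ lies weakly to the left of every ray of $W_i$, and
\item[(P2)] every ray of $W_i$ or $W_{i+1}$ points strictly to the right of the edge $u_iu_{i+1}$.
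\end{itemize}
\end{definition}

The next lemma accomplishes (i).
Sliding around convex obstacles is a familiar way to obtain monotone paths~\cite{ACM}.
Here the state of the reservoir decides which way to slide.

\begin{lemma}
\label{lem.arch}
There is a constant $K\geq2$ such that the following holds for large $H$.
Let $z\in\partial Q$, and let $v$ be a free point with $r_0=\|v-z\|\in[H,H^{5/4}]$.
Then there is a simple polygonal path of free points that starts at $v$, called an \textbf{arch} with \textbf{anchor} $z$, such that
\begin{itemize}
\item[(a)] its distance from $z$ stays in $[r_0/K,Kr_0]$,
\item[(b)] its clockwise angle $\theta$ about $z$ increases by at least $\pi$ overall, and never drops more than $o(1/r_0)$ below an earlier value, and
\item[(c)] each of its subpaths of positive length is funded by $z$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Strides.}
The arch is a sequence of strides.
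For each stride, rotate and translate so that it starts at the origin and $z=(0,-r)$.
Put $\Lambda=4/\rho$.
Call a segment \emph{gentle} if its slope is at most $\Lambda$ in absolute value, and \emph{steep} otherwise.
Walk in the positive $x$ direction.
When the walk is about to enter the interior of some $P\in\mathcal P$ at a point $p$, proceed as follows.
\begin{itemize}
\item If $p$ lies on no steep side of $P$, follow a side with $x$ increasing to its end, and then try again to walk horizontally.
\item If $p$ lies on a steep side, follow $\partial P$ upward or downward until $x=x(p)+\rho$, and end the stride. We specify the direction below.
\end{itemize}
If the second case does not arise, end the stride upon reaching $x=\rho$.

In the second case, the steep side faces the negative $x$ direction.
All such sides of $P$ form a chain, the \emph{cliff}, which contains a point of $P$ with minimal $x$.
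Since $P$ has height at most $1$, the coordinate $x$ varies by at most $\rho/4$ along the cliff.
Likewise, it is within $\rho/4$ of its maximum on the other steep sides.
Since $P$ has width at least $2\rho$, those sides satisfy $x\geq x(p)+3\rho/2$.
So in either direction, the walk first follows part of the cliff, of length less than $2$, and then follows gentle sides along which $x$ increases by at least $3\rho/4$.

A stride thus stays within $6$ of the origin and ends with $x\geq\rho$.
Until it meets a cliff, $x$ increases and no side is used twice, so it has $O(1)$ edges.
It increases $\theta$ by at least $\rho/(2r)$ and changes $\log r$ by at most $12/r$.
Stop after the first stride at whose end $\theta$ has increased by at least $\pi$.
The total increase is below $4$, so (a) holds with $K=2e^{96/\rho}$, and the arch has $O(r_0)$ vertices $v_0,v_1,\ldots$\,.
These bounds do not depend on the directions chosen at cliffs.

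\emph{Directions.}
We maintain a compact convex set $R$, initially $B_z$.
On leaving $v_i$, record $R_i=R$, and then replace $R$ by its part weakly to the left of the last ray of $W(v_i,R_i,2)$.
This costs measure $2$.
At the final vertex, just record $R$.

The direction at a cliff is chosen just before leaving $p$.
Let $\lambda$ be the line of a steep side through $p$.
Call its open side with smaller $x$ \emph{west}, and the other open side \emph{east}.
If more than $2N+2$ of the measure of $R$ is west of $\lambda$, go downward.
Otherwise, shrink $R$ to a compact convex set east of $\lambda$, at a cost of at most $2N+3$, and go upward.
The total cost along the arch is $O(H^{5/4})$, so by~\eqref{eq.reservoir} we always have $\mu(R)>2$.

Each edge $e_i=v_iv_{i+1}$ now satisfies one of the following, in the coordinates of its stride:
\begin{itemize}
\item[(E1)] $R_i$ lies strictly to the right of $e_i$, or
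\item[(E2)] $e_i$ points downward, and more than $2$ of the measure of $R_{i+1}$ lies strictly to its right.
\end{itemize}
Indeed, gentle edges have all of $B_z$ on their right, because $\Delta=o(r)$.
Next, $B_z$ lies below $P$.
By convexity, a point below $P$ and west of $\lambda$ is west of the line of every lower side of the cliff.
This gives (E2) on the way down, since at most $N$ sides are traversed.
Likewise, a point below $P$ and east of $\lambda$ is east of the line of every higher side of the cliff, which gives (E1) on the way up.

\emph{Funding.}
We claim the following:
\begin{itemize}
\item[($*$)] If $u\in e_i$, and $S\subseteq R_i$ is compact and convex with $\mu(R_{i+1}\setminus S)\leq1$, then every ray of $W(u,S,1)$ points strictly to the right of $e_i$.
\end{itemize}
Under (E1), this holds because these rays meet $S$.
Under (E2), all rays from $u$ to $S$ point downward.
Those to the right of $e_i$ come first in counterclockwise order, and they cover more than measure $1$ of $S$.
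This proves ($*$).

Now consider a subpath $u,v_{a+1},\ldots,v_b,u'$ with $u\in e_a$ and $u'\in e_b$.
Let $E$ be the closed half-plane to the left of the last ray of $W(u,R_{a+1},1)$.
Assign to the vertices of the subpath the sets
\[
R_{a+1},\quad R_{a+1}\cap E,\quad\ldots,\quad R_b\cap E,\quad R_{b+1}\cap E.
\]
Since $\mu(R_i\setminus E)\leq1$ for $i>a$, property (P2) follows from ($*$).
For the same reason, $W(v_i,R_i\cap E,1)$ ends no later than $W(v_i,R_i,2)$, which gives (P1) at $v_i$.
At $u$, (P1) holds by the choice of $E$.
This proves (c).

\emph{Simplicity.}
On gentle edges, $\theta$ increases at rate at least $c/r_0$ per unit length.
Every edge has a point of $B_z$ on its right, so on steep edges $\theta$ decreases at rate at most $O(\Delta/r_0^2)=o(1/r_0)$.
Each passage along a cliff is followed by a gentle stretch of length at least $3\rho/4$, and (b) follows.

Suppose some subpath is closed.
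The range of $\theta$ is shorter than $2\pi$, so its net change on the subpath is zero.
The gentle length of the subpath is then $o(1)$ times its steep length.
Hence its steep edges come from a single cliff passage, and its gentle edges have total length $o(1)$ and belong to the same stride or the previous one.
In the coordinates of that passage, the gentle edges advance in $x$ and have slope at most $\Lambda+1$ in absolute value.
The steep edges all point upward or all point downward.
Since each has a point of $B_z$ on its right, their unit directions have $x$-component at least $-o(1)$.
For the appropriate sign, all edges therefore have positive inner product with $(1,\pm\frac1{2\Lambda})$, which is impossible for a closed path.
\end{proof}

For (ii), write $Q=[0,a]\times[0,b]$, let $o$ be its center, and let the \textbf{depth} of a point of $Q$ be its distance from $\partial Q$.

\begin{lemma}
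\label{lem.closed}
There is a closed curve with winding number $1$ about $o$ that is a concatenation of subpaths $\sigma_1,\ldots,\sigma_J$ of arches, with anchors $z_1,\ldots,z_J$ in counterclockwise order on $\partial Q$, such that
\begin{itemize}
\item[(a)] the anchors include the corners of $Q$ and are at least $H$ apart,
\item[(b)] every point of $\sigma_j$ lies in $Q$, has depth at least $cH$, and is within $O(H)$ of $z_j$, and
\item[(c)] if two of the $\sigma_j$ meet, then their anchors lie on a common side of $Q$.
\end{itemize}
\end{lemma}

\begin{proof}
We first walk along the bottom side.
From a free point $v$ with height in $[H-1,H]$, follow an arch with anchor $z=(x(v)+2KH,0)$.
It passes directly above $z$ at height at least $2H$.
Stop when its height next equals $H$, which happens at a point with $x>x(z)$.
By Lemma~\ref{lem.arch}(a) and (b), this subpath stays within $3K^2H$ of $z$ and has height at least $H/(2K)$.
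Put $X=20K^2H$.
Start with $x(v)=X$, and repeat until a subpath ends with $x\geq a-X$.
The anchors advance by at least $2KH$ each time, and the whole walk lies in
\[
[15K^2H,\,a-15K^2H]\times[H/(2K),\,3K^2H].
\]
Do the same along the other sides, always counterclockwise.
The four walks are disjoint.

Next, take an arch anchored at the corner $(0,0)$ that starts at a free point of $[-1,0]\times\{4KX\}$.
Its distance from the corner stays in $[4X,5K^2X]$.
It crosses the band $0\leq x\leq3K^2H$, which the left walk traverses lengthwise, and later the band $0\leq y\leq3K^2H$, which the bottom walk traverses lengthwise.
It therefore meets these two walks, in this order.
By Lemma~\ref{lem.arch}(a) and (b), its subpath between the two meeting points has depth at least $cH$.
Treat the other corners alike, and trim each side walk to the part between its two meeting points.
Since $a$ and $b$ are large compared with $H$, these points occur in the correct order, the resulting curve winds once about $o$, and (c) holds.
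\end{proof}

This curve may cross itself.
Define a \textbf{circuit} to be a closed curve obtained by concatenating, in cyclic order, one subpath of positive length from each of at least two of the $\sigma_j$.
We call these subpaths its \textbf{legs}, and fix a funding of each.
A \textbf{selection} is a choice of one ray from every wedge.
We list these rays as $a_1,\ldots,a_T$ in cyclic order, beginning with the first ray of some leg.
The junction of two legs is the apex of two consecutive rays.
Let $Q^-$ be the rectangle of points of depth at least $2\Delta$, which is disjoint from the reservoirs.
The part of a ray in $Q^-$ is its \textbf{spoke}, and the end of the spoke on $\partial Q^-$ is its \textbf{foot}.

Let $Z_j$ be the disk of radius $H^{3/4}$ about $z_j$.
These disks are disjoint, and the sets $I_j=Z_j\cap\partial Q^-$ are arcs in counterclockwise order.
We record two facts about the rays of a leg contained in $\sigma_j$:
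\begin{itemize}
\item[(R1)] The part of each ray from its foot to $\partial Q$ lies in $Z_j$.
\item[(R2)] The feet advance strictly counterclockwise along $I_j$, and each foot lies strictly to the left of all earlier rays of the leg.
\end{itemize}
For (R1), the distance to a side containing $z_j$ falls from at least $cH$ at the apex to at most $\Delta$ in the reservoir, so the ray leaves $Q$ after length $O(H)$.
Depth is concave on $Q$, so the part of the ray with depth at most $2\Delta$ has length $O(\Delta)$.
This part meets the reservoir, which gives (R1).

For (R2), the line of a ray meets $\partial Q^-$ at its foot and at one other point.
The latter is outside $Z_j$, since the apex lies between the two and is outside $Z_j$.
Hence a point of $I_j$ is strictly to the left of the ray precisely when it comes after the foot.
Now take two consecutive rays of the leg.
The apex of the second is strictly to the left of the first by (P2), and the second meets the reservoir weakly to the left of the first by (P1).
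Its foot lies strictly between these two points, and (R2) follows.

Let $F_i$ be the part of $Q^-$ between the spokes of $a_i$ and $a_{i+1}$, defined as follows (with indices modulo $T$).
If the apexes are joined by an edge $e$, then the spokes are disjoint chords of the convex part of $Q^-$ to the right of $e$, and $F_i$ is the convex polygon between these chords.
At a junction, $F_i$ is the sector of $Q^-$ swept counterclockwise from $a_i$ to $a_{i+1}$.

\begin{lemma}
\label{lem.simple}
There is a simple circuit $\sigma$ that encloses $o$.
For every selection, the sets $F_i$ are convex, have diameter $O(H)$, and tile the part of $Q^-$ outside $\sigma$.
The spokes meet $\sigma$ and each other only at their apexes.
\end{lemma}

\begin{proof}
Take any circuit and any selection.
The counterclockwise boundary of $F_i$ runs out along one spoke, counterclockwise along $\partial Q^-$, back along the next spoke, and backward along the edge, if there is one.
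Add up these boundaries.
The spokes cancel, and by (R2) and the cyclic order of the $I_j$, the arcs traverse $\partial Q^-$ exactly once.
Writing $w(p)$ for the winding number of the circuit about $p$, we obtain
\begin{equation}
\label{eq.winding}
\#\{i:p\in F_i\}=1-w(p)\qquad\text{for almost every }p\in Q^-.
\end{equation}
In particular, every circuit has $w(o)\leq1$.

By Lemma~\ref{lem.closed}, some circuit has $w(o)=1$.
A shortest such circuit $\sigma$ exists by compactness, since legs that shrink to points may be dropped.
Suppose $\sigma$ visits a point twice.
Arches are simple, so the visits belong to different legs, and they split $\sigma$ into two shorter circuits.
Their winding numbers about $o$ are at most $1$ and sum to $1$.
One of them equals $1$, contradicting minimality.
Thus $\sigma$ is simple, and~\eqref{eq.winding} gives the tiling.
Each relative interior point of a spoke has a neighborhood covered by the two adjacent sets $F_i$, so it lies neither on $\sigma$ nor on another spoke.

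If $F_i$ belongs to an edge, then it is the hull of that edge and a subarc of some $I_j$, so its diameter is $O(H)$.
At a junction, both anchors lie on one side of $Q$, say the bottom, and both rays point downward.
The sector therefore has angle less than $\pi$, since otherwise it would contain all upward directions, and hence $o$.
So it is convex, and it lies in the triangle formed by the two rays and the line $y=0$, which has diameter $O(H)$ by Lemma~\ref{lem.closed}(b).
\end{proof}

Finally, we carry out (iii).

\begin{proof}[Proof of Lemma~\ref{lem.patch}]
Take $\sigma$ from Lemma~\ref{lem.simple}, and consider any selection.
For $i=1,\ldots,T$ in turn, draw a \textbf{wall} along $a_i$ from its apex until it next meets $\partial Q$ or an earlier wall.
By Lemma~\ref{lem.simple}, each wall contains its whole spoke and does not return to $\sigma$.
The first wall makes the region between $\sigma$ and $\partial Q$ simply connected.
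The wall along $a_{i+1}$ then separates $F_i$ from $F_{i+1},\ldots,F_T$, and so it closes off a face $G_i$ that no later wall enters.
Let $G_T$ be the remaining face.
We have $G_i\cap Q^-=F_i$ for every $i$.

The angles of $G_i$ at points of $\sigma$ are angles of $F_i$.
Its other angles are at most $\pi$, because every wall ends on a segment that was already present.
Hence $G_i$ is convex.
Shrinking $G_i$ by a factor of $2$ about the apex of $a_i$ moves it into $G_i\cap Q^-=F_i$, so $G_i$ has diameter $O(H)$.

We now choose the selection so that every $\mu(G_i)$ is an integer.
Choose $a_1$ arbitrarily, and suppose $a_1,\ldots,a_i$ are fixed, with $i<T$.
Let $W(u,S,1)$ be the next wedge, and let $G(\beta)$ be the face $G_i$ that results from taking $a_{i+1}=\beta$.
We claim that the wall along $\beta$ reaches every point $q\in S\cap\beta$.
Indeed, by (R1), walls from other legs do not meet $\beta$ beyond its foot.
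For an earlier ray of the same leg, the foot of $\beta$ is strictly on the left by (R2), and $q$ is weakly on the left by (P1).
So that ray does not cross $\beta$ between the foot and $q$, as claimed.

Let $\beta^+$ be the last ray of the wedge.
The wall along any other ray $\beta$ of the wedge is a chord of the convex polygon $G(\beta^+)$, and $G(\beta)$ is the part of $G(\beta^+)$ to its right.
Since $\mu$ vanishes on lines, $\mu(G(\beta))$ is continuous in $\beta$.
By the claim, it increases by at least $1$ as $\beta$ runs through the wedge.
Hence it is an integer for some $\beta$, which we take as $a_{i+1}$.

The curve $\sigma$ consists of free points, so the interior of each member of $\mathcal P$ lies entirely inside or entirely outside it.
The measure enclosed by $\sigma$ is therefore an integer.
Since $\mu(Q)$ is an integer, so is $\mu(G_T)$.
Slice each $G_i$ of positive measure by parallel lines into cells of measure $1$, and take the polygons inside $\sigma$ as the remaining cells.
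All cells have diameter $O(H)$.
Since $\sigma$ has depth $O(H)$ and encloses $o$, it encloses every point of depth at least $C_0$ once $C_0$ is a large enough multiple of $H$.
\end{proof}

\end{document}
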